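\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Enc}{\mathtt{Enc}}
\newcommand{\Eval}{\mathtt{Eval}}

\begin{document}

\title{A One-Bijection Proof for\\ Secure Embedding Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit SecEA, the protocol of Tang, Zhu, Li and Sun by which $N$ clients average their embeddings of shared entities, while hiding both entities and embeddings from a curious server and from any $T<N/2$ colluding clients. We give a short proof of its main theorem. One bijection shows that the polynomial returned to a client is uniform over all polynomials that decode to the requested average. This yields correctness and the privacy of the responses together, and replaces the mutual-information calculation of the original proof.
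\end{abstract}

\section{Introduction}

In federated representation learning, each client trains a vector, called an embedding, for every entity in its data. After each round, the vectors belonging to the same entity are averaged~\cite{fede}. Both the vectors and the list of entities held by a client are sensitive.

The SecEA protocol of Tang, Zhu, Li and Sun~\cite{secea} protects both. It combines packed (Lagrange) secret sharing~\cite{shamir,fy,lcc}, symmetric private information retrieval from coded storage~\cite{zyt,zytl}, and Paillier encryption~\cite{paillier}. Theorem~1 of~\cite{secea} states that it computes every required average and is private against the server and against any minority of clients. The proof given there is the only one we know. Its core is a chain of ten identities between conditional mutual informations, in which the responses are moved to new interpolation points and then taken apart.

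In this paper, we prove the theorem from one observation: \emph{whatever the clients' random choices are, the response to a query is a uniformly random polynomial among those that decode to the right answer.} A response therefore gives the answer and nothing more. Apart from responses, a coalition receives in each round only secret shares, too few of them to be anything but uniform.

The protocol is that of~\cite{secea}, and the masking ideas are classical. Rerandomizing a product of sharings goes back to Ben-Or, Goldwasser and Wigderson~\cite{bgw}, and hiding a nonzero value by a random factor was used by Bar-Ilan and Beaver~\cite{bb}. Makkonen, Karpuk and Hollanti~\cite{mkh} describe secure retrieval through cosets of noise spaces. In the language of~\cite{ik,aik}, our observation says that the response is a perfect randomized encoding of the average. Our contribution is to reduce the analysis of SecEA to this fact, which has a one-line proof.

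\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$ and $\F^*=\F\setminus\{0\}$. All lengths and counts, including the number of rounds, are polynomial in a security parameter $\lambda$. ``Efficient'' and ``negligible'' refer to $\lambda$.

\section{Problem Formulation}

There are $N$ clients, who communicate through a server. Client $n$ holds a set $\E_n$ of entities. In each round its local training produces an embedding $\h_{n,e}\in\F^d$ for every $e\in\E_n$. For each such $e$ it must then obtain
\begin{equation}\label{eq:avg}
\h_e=\frac{1}{c_e}\sum_{v:\,e\in\E_v}\h_{v,e},
\qquad c_e=|\{v:e\in\E_v\}|,
\end{equation}
which it uses in the next round. Here $\F$ is a sufficiently large finite field. Its characteristic exceeds $N$, so that $c_e\in\F^*$ and \eqref{eq:avg} is defined. The datasets and any randomness used in local training are arbitrary and fixed.

\noindent{\bf Threat Model.} The adversary is static and honest-but-curious. It controls either the server or a coalition $\mathcal{T}$ of at most $T$ clients. Its \emph{view} consists of the inputs, random choices and incoming messages of the parties it controls, over all rounds.

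The \emph{public data} are the system parameters, the union $\E=\bigcup_n\E_n=\{e_1,\ldots,e_M\}$ in sorted order, and the number $B_n\geq|\E_n|$ of queries that each client $n$ sends per round. In~\cite{secea}, $B_n=|\E_n|$. Allowing larger $B_n$ lets us hide the set sizes too (Remark~\ref{rem:size}).

\noindent{\bf Security Goals.} We express entity privacy and embedding privacy jointly, by simulation~\cite{goldreich}. A protocol is \emph{$T$-private} if there are efficient simulators with the following properties for all inputs.
\begin{itemize}
\item \emph{Server.} From the public data alone, the simulator produces an output that polynomial-size circuits cannot distinguish from the server's view.
\item \emph{Clients.} From the public data, the coalition's inputs, and the averages $\h_e$ of the coalition's own entities, the simulator produces an output at negligible statistical distance from the coalition's view.
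\end{itemize}
As in~\cite{secea}, what a coalition can deduce from its own averages does not count as leakage.

\section{SecEA Protocol}

We restate the protocol, beginning with its three external components. They are black boxes in~\cite{secea}, and they are black boxes here.

\begin{itemize}
\item[(P)] \emph{Pads.} Every message between two clients is masked by a fresh segment of a pseudorandom pad, seeded by a key exchange~\cite{dh}. Given the key-exchange transcripts, the pads are computationally indistinguishable from uniform.

\item[(U)] \emph{Union.} Before training, the clients compute $\E$ by a private set union protocol and announce it to the server. The schedule and lengths of its messages depend only on the public data. Up to negligible statistical error, its output is correct, and the view of fewer than $N/2$ clients can be efficiently simulated from their own sets and the public data.\footnote{See~\cite{sck} for a dedicated protocol. For arbitrary bounds $B_n$, one also gets (U) from~\cite{bgw}: over private channels, any polynomial-size circuit, here one that merges padded lists, can be evaluated with perfect privacy against fewer than $N/2$ honest-but-curious parties.}

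\item[(H)] \emph{Homomorphic encryption.} Each client has a key pair for a semantically secure public-key scheme $\Enc$. There are efficient randomized algorithms $\Eval$ and $\Enc^*$, using only the public key, with the following property. For all $a,r,b\in\F$ and every encryption $C$ of $a$, the ciphertext $\Eval(C,r,b)$ decrypts to $ra+b$ and is at negligible statistical distance from $\Enc^*(ra+b)$.
\end{itemize}
In~\cite{secea} the plaintext space is identified with $\F$, which gives (H) with $\Eval(C,r,b)=C^r\cdot\Enc(b)$ and $\Enc^*=\Enc$. The Appendix shows how to obtain (H) from Paillier encryption without this idealization. Vectors are encrypted entry by entry.

\subsection{Private Embedding Sharing}

Given $T<N/2$, put
\[
K=\lfloor (N+1)/2\rfloor-T\geq 1,\qquad D=K+T-1,
\]
so that $2D<N$. Appending zeros to the embeddings if necessary, assume that $K$ divides $d+1$. Fix distinct points $\beta_1,\ldots,\beta_K,\alpha_1,\ldots,\alpha_N$ in $\F$. For a polynomial $f$ with scalar or vector coefficients, let
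\[
\pi(f)=\big(f(\beta_1),\ldots,f(\beta_K)\big).
\]
To \emph{share} a vector $\mathbf{x}$, a client draws $f$ uniformly among the polynomials of degree at most $D$ with $\pi(f)=\mathbf{x}$, and sends $f(\alpha_v)$ to each client $v$.

In each round, for every $m\in[M]$, client $n$ shares $(\h_{n,e_m},1)$ if $e_m\in\E_n$, and $\mathbf{0}\in\F^{d+1}$ otherwise. Call the polynomial it uses $\varphi_{n,m}$.

\subsection{Private Embedding Aggregation Retrieval}

Let $\mathcal{P}$ be the space of polynomials of degree at most $2D$ with coefficients in $\F^{(d+1)/K}$, and let
\[
\mathcal{Z}=\{\psi\in\mathcal{P}:\pi(\psi)=\mathbf{0}\}.
\]
Client $n$ queries each of its entities, repeating some if $B_n>|\E_n|$. Queries are labelled by serial number, and each uses fresh randomness. A query for $e$ runs as follows.
\begin{enumerate}
\item For every $m\in[M]$, client $n$ shares $(1,\ldots,1)\in\F^K$ if $e_m=e$, and $\mathbf{0}\in\F^K$ otherwise. Call the polynomial it uses $\rho_m$.
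\item Each client $v$ computes from its shares the value at $\alpha_v$ of
\begin{equation}\label{eq:A}
A=\sum_{m\in[M]}\rho_m\sum_{i\in[N]}\varphi_{i,m}\in\mathcal{P}.
\end{equation}
It sends this \emph{answer} to the server, encrypted under the key of client $n$.
\item The server draws $(r,\psi)$ uniformly from $\F^*\times\mathcal{Z}$. Using $\Eval$, it sends client $n$ encryptions of the values at $\alpha_1,\ldots,\alpha_N$ of the \emph{response}
\[
Y=rA+\psi.
\]
\item Client $n$ decrypts and interpolates $Y$, which is possible as $2D<N$. It writes $\pi(Y)=(\mathbf{x},s)\in\F^d\times\F$ and outputs $\mathbf{x}/s$.
\end{enumerate}
The polynomials that step 4 decodes to a given $\h$ form the set
\[
\mathcal{S}(\h)=\{Y\in\mathcal{P}:\pi(Y)=s\cdot(\h,1)\text{ for some }s\in\F^*\}.
\]

\begin{Remark}
In~\cite{secea}, a sharing is sampled by choosing uniform values at $T$ further points, and $\psi$ by choosing uniform values at $K+2T-1$ further points. By interpolation, these are the distributions above. Also, $r$ is drawn there from $\F$, although decoding needs $r\neq0$. The two versions coincide outside an event of probability $1/|\F|$ per query, so over a superpolynomially large field our result holds for both, up to negligible error.
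\end{Remark}

\subsection{Illustrative Example}

Take the parameters of the example in~\cite{secea}: $N=3$, $K=T=1$, $\beta_1=1$ and $(\alpha_1,\alpha_2,\alpha_3)=(3,4,5)$. The three decrypted values satisfy
\[
6Y(3)-8Y(4)+3Y(5)=s\cdot(\h_e,1),\qquad s\neq0.
\]
Here $s=2r$ if two clients own $e$, and $s=3r$ if all three do. In either case, as $(r,\psi)$ varies, every triple satisfying such an equation occurs exactly once. So the triple reveals only $\h_e$.

\section{Theoretical Analysis}

\subsection{Performance and Privacy Guarantees}

\begin{theorem}[{\cite[Theorem 1]{secea}}]\label{thm:main}
Let $T<N/2$. Once the union has been computed, SecEA gives every client $n$, in every round and for every $e\in\E_n$, the exact average $\h_e$ over all owners of $e$. Moreover, SecEA is $T$-private: computationally against the server, and statistically against any coalition of at most $T$ clients.
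\end{theorem}

\begin{proof}
Consider a query for $e$, and fix all the sharings. At the points $\beta_k$, only the term with $e_m=e$ survives in \eqref{eq:A}, so $\pi(A)=c_e\cdot(\h_e,1)$. Hence, for all $Y\in\mathcal{P}$ and $r\in\F^*$,
\begin{equation}\label{eq:key}
Y-rA\in\mathcal{Z}\iff\pi(Y)=rc_e\cdot(\h_e,1).
\end{equation}
Since $r\mapsto rc_e$ permutes $\F^*$, this says that
\[
(r,\psi)\mapsto rA+\psi\ \text{ is a bijection }\ \F^*\times\mathcal{Z}\to\mathcal{S}(\h_e).
\]
Thus the response is uniform on $\mathcal{S}(\h_e)$, whatever the sharings are.

\emph{Correctness.} The response lies in $\mathcal{S}(\h_e)$, so it decodes to $\h_e$. By induction on the round, all embeddings are then constants that do not depend on the protocol's randomness.

\emph{Colluding clients.} Keys and pads do not depend on the inputs, so the simulator generates them itself. At negligible statistical cost, replace the coalition's view of the union by its simulation (U), and each ciphertext of step 3 by $\Enc^*(Y(\alpha_v))$, using (H). The view is now efficiently generated from the following three kinds of data.
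\begin{itemize}
\item The coalition's own inputs and random choices.
\item The values $f(\alpha_v)$, $v\in\mathcal{T}$, of each sharing $f$ made outside $\mathcal{T}$. These are uniform. Indeed, a uniform polynomial of degree at most $D$ has independent uniform values at any $K+|\mathcal{T}|\leq D+1$ points, and a sharing conditions only on its values at the $K$ points $\beta_k$.
\item The response to each of the coalition's queries. This is uniform on $\mathcal{S}(\h_e)$, where $e$ is the entity queried.
\end{itemize}
All these items are independent: the sharings are drawn independently, each response uses a fresh $(r,\psi)$, and its conditional distribution does not depend on the sharings. The simulator knows $\h_e$ for the coalition's entities, so it can sample every item.

\emph{Server.} Besides $\E$, its own random choices and the input-independent key setup, the server sees only padded messages and encrypted answers, whose number and lengths are public. Replace the padded messages by uniform strings, using (P). Then replace the answers by encryptions of zero, using semantic security. The latter reduction needs no secret key, because clients use decryption only to obtain the constants $\h_e$. The resulting view is indistinguishable from the real one and can be generated from the public data.
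\end{proof}

\begin{Remark}\label{rem:size}
With $B_n=|\E_n|$, every party learns $|\E_n|$ by counting queries. No proof can remove this leak, so the statement in~\cite{secea} must be read with the set sizes public. If all $B_n$ are set to a common bound fixed in advance, Theorem~\ref{thm:main} holds with the union as the only public information about the inputs. (A client with no entities pads by sharing $\mathbf{0}$ for every $m$ in step 1. Then $A\in\mathcal{Z}$, so the response is uniform on $\mathcal{Z}$ and is simulated in the same way.)
\end{Remark}

\subsection{Comparison with the Original Proof}

Both proofs compute $\pi(A)$, use the uniformity of $T$ shares, and appeal to encryption for the server. They differ on the responses. The argument of~\cite{secea} first isolates them by the chain rule. It exchanges the $N$ received values for values at $K$ points $\beta_k$ and $K+2T-1$ points $\alpha_k$, reassembles the first group into a scaled sum and a scaled count, and converts that pair into an average and a scaled count. It then removes the average and shows that each remaining piece is masked. Equivalence \eqref{eq:key} replaces all of these steps. It needs no coordinates on $\mathcal{Z}$, no count of noise symbols, and no probability distribution on the inputs.

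Lemma~1 of~\cite{secea} follows as a by-product. For fixed public data, we found the exact joint distribution of the shares and decrypted responses that a coalition receives, and it depends only on the coalition's inputs and averages. Given those, the mutual information between these messages and the other clients' inputs is therefore zero, under every prior.

\section{Conclusion}

The server's two masks in SecEA parametrize, without repetition, the polynomials that decode to the requested average. This bijection proves correctness and, together with the uniformity of $T$ shares, determines what a coalition sees in all rounds, for the full range $T<N/2$.

\appendix[Paillier Encryption over a Finite Field]

This appendix is not needed in the model of~\cite{secea}, where plaintexts lie in $\F$. Actual Paillier plaintexts are integers modulo a composite $\nu$. An integer $a$ is encrypted as
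\[
P(a)=(1+\nu)^a w^{\nu}\bmod\nu^2,
\]
with $w$ uniform in $\mathbb{Z}_\nu^*$. This scheme is semantically secure under the decisional composite residuosity assumption~\cite{paillier}. For large $\nu$, decrypting $C^rP(b)$ reveals $ra+b$ as an integer, which says more than its value in $\F$. The standard remedy is to hide the overflow by a large random integer, as in~\cite{bdoz}. We include the details for completeness.

\begin{lemma}
Let $|\F|=p^\kappa$ with $p$ prime, and put $U=2^\lambda\kappa^2p$. Paillier encryption with $\nu\geq2pU$ yields a scheme satisfying \textup{(H)}, with statistical distance less than $2^{-\lambda}$.
\end{lemma}

\begin{proof}
Fix a basis of $\F$ over $\F_p$. Write field elements as vectors, and multiplication by $r$ as a matrix $R$, all with entries in $\{0,\ldots,p-1\}$. Encrypt $a$ as $C=(P(a_j))_{j\in[\kappa]}$, and reduce modulo $p$ after decrypting. With independent uniform $u_i\in\{0,\ldots,U-1\}$, define
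\begin{align*}
\Enc^*(y)&=\big(P(y_i+pu_i)\big)_{i\in[\kappa]},\\
\Eval(C,r,b)&=\Big(P(b_i+pu_i)\prod_{j}C_j^{R_{ij}}\Big)_{i\in[\kappa]}.
\end{align*}
Let $y=ra+b$ in $\F$. Over the integers, $b_i+\sum_jR_{ij}a_j=y_i+pt_i$ with $0\leq t_i<\kappa p$. The uniform $w$ in $P(b_i+pu_i)$ makes the $i$th component of $\Eval(C,r,b)$ a fresh Paillier encryption of $y_i+p(t_i+u_i)$. This integer is less than $2pU\leq\nu$, so decryption returns $y_i$. Finally, $t_i+u_i$ and $u_i$ are at statistical distance $t_i/U<2^{-\lambda}/\kappa$. Summing over $i$ gives the bound.
\end{proof}

\end{document}
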